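\documentclass[twocolumn,aps,prb]{revtex4}
\usepackage{amsmath,amsthm,amsfonts}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Rhat}{\hat{\mathcal{R}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Error bars for quantum tomography from the rank of a matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Likelihood ratio regions give valid error bars for any measurement
on $N$ copies of a quantum state. Blume-Kohout proved this by decomposing
the $N$-copy Hilbert space into irreducible representations. I show that it
follows in a few lines from two facts: a stochastic matrix has trace at most
its rank, and outcome probabilities are polynomials in the state. The proof
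needs no representation theory, purification or symmetric subspace. For
independent measurements, a second elementary argument gives a threshold
that does not depend on $N$.}

A tomographer who wants to make a reliable claim about a device should report
a set of states, together with a bound on the chance that the set misses the
truth. Blume-Kohout~\cite{BK} proposed reporting every state that explains
the data nearly as well as the best one does, adapting a construction of
Feldman and Cousins~\cite{FC}.

\begin{definition}
For data $D$, write $\cL(\rho)=\Pr(D|\rho)$, and let $\hat\rho_D$ be a state
maximizing $\cL$. Put $\lambda(\rho)=-2\log[\cL(\rho)/\cL(\hat\rho_D)]$. The
\textbf{likelihood ratio (LR) region} with threshold $\lambda_\alpha>0$ is
$\Rhat(D)=\{\rho:\lambda(\rho)<\lambda_\alpha\}$.
\end{definition}

The central guarantee of Ref.~\cite{BK} (Lemma~1 there) is that, whatever
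measurement is made on $N$ copies of a $d$-dimensional system, this region
misses the true state with probability at most
\begin{equation}\label{eq:main}
N^{d^2-1}e^{-\lambda_\alpha/2}.
\end{equation}
My main purpose is to give a simpler proof of this statement, which is
Theorem~\ref{thm:main} below. It covers every $N\ge2$; for $N=1$ the statement
is false, and I give the correction.

The idea is to tabulate how likely each dataset $D'$ would be if the estimate
$\hat\rho_D$ obtained from another dataset were the true state. The maximum
likelihoods then lie along the diagonal of a stochastic matrix, and that
matrix has low rank.

Three questions are taken up in turn. What does a confidence region promise?
In what sense are regions of this kind smallest? Why does a given threshold
keep the promise? The answer to the second is classical, and is included so
that both results proved in Ref.~\cite{BK} can be checked here. The answer to
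the third does not depend on it. Earlier work is compared in the closing
discussion.

\section{Confidence regions and failure probability}

Let $d\ge2$. A measurement on $N$ copies is a POVM $\{E_D\}$ on
$(\mathbb{C}^d)^{\otimes N}$, with
\begin{equation}\label{eq:born}
\Pr(D|\rho)=\Tr(E_D\,\rho^{\otimes N}).
\end{equation}
This includes adaptive and collective measurements. As in Ref.~\cite{BK}, the
outcomes are discrete (a remark after Theorem~\ref{thm:main} removes this
restriction there). Outcomes with $E_D=0$ are discarded. A maximizer
$\hat\rho_D$ exists by compactness; if there are several, fix any one.

A region estimator assigns a set of states to each $D$. Its \emph{coverage}
at $\rho$ is the probability, for data drawn from $\rho$, that the set
contains $\rho$. It has \emph{confidence} $\alpha$ if its coverage is at least
$\alpha$ at every state. For LR regions, this asks that the failure probability
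\[
F=\Pr\bigl(\lambda(\rho)\ge\lambda_\alpha\,\big|\,\rho\bigr)
\]
be at most $1-\alpha$ for all $\rho$.

\section{Optimality}

Describe an estimator by the probability $\phi(D,\rho)\in[0,1]$, measurable in
$\rho$, that it includes $\rho$ on seeing $D$. Its coverage is
$\sum_D\phi(D,\rho)\Pr(D|\rho)$. Given any volume measure $\mathrm{d}\rho$ and
summable weights $Q(D)\ge0$, its average volume is
\[
V(\phi)=\sum_D Q(D)\int\phi(D,\rho)\dd\rho .
\]
To average over true states drawn from a prior $\mu$, take
$Q(D)=\int\Pr(D|\rho)\dd\mu(\rho)$.

\begin{definition}
An estimator $\phi^*$ is a \textbf{probability ratio (PR) estimator} for $Q$
if, for some function $0\le t(\rho)<\infty$, it includes $\rho$ when
$Q(D)<t(\rho)\Pr(D|\rho)$ and excludes $\rho$ when $Q(D)>t(\rho)\Pr(D|\rho)$.
\end{definition}

The following is the Neyman--Pearson argument~\cite{NP}, applied to confidence
sets in the manner of Pratt~\cite{Pratt} (see also Ref.~\cite{Evans}).

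\begin{proposition}\label{prop:PR}
If $\phi^*$ is a PR estimator and $\phi$ has at least its coverage at every
state, then $V(\phi)\ge V(\phi^*)$ for every volume measure. For each
$0<\alpha<1$, some PR estimator has coverage exactly $\alpha$ everywhere. It
minimizes $V$ among all estimators of confidence $\alpha$.
\end{proposition}

\begin{proof}
By definition, $(\phi-\phi^*)\,[Q(D)-t(\rho)\Pr(D|\rho)]\ge0$. Summing over $D$
gives
\[
\sum_D(\phi-\phi^*)Q(D)\ge t(\rho)\sum_D(\phi-\phi^*)\Pr(D|\rho)\ge0 .
\]
Thus $\sum_D\phi\,Q\ge\sum_D\phi^*Q$ at each $\rho$; now integrate. For exact
coverage, let $t(\rho)$ be an $\alpha$-quantile of $Q(D)/\Pr(D|\rho)$ under
$\Pr(\cdot|\rho)$ (say the least one), and include ties with the probability
that brings the coverage to $\alpha$.
\end{proof}

The condition of exact coverage is left implicit in Ref.~\cite{BK}, but it is
needed. Toss a coin once, with $\alpha=0.6$ and weights $0.2$ for heads and
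$0.8$ for tails. For a heads probability in $(0.2,0.4]$, a deterministic rule
that takes outcomes in order of probability ratio must take both, at weight
$1$. Tails alone would suffice, at weight $0.8$.

LR regions are the PR regions with $Q(D)=\Pr(D|\hat\rho_D)\le\Tr E_D$ and
$t=e^{\lambda_\alpha/2}$. Ref.~\cite{BK} also argues, heuristically, that this
choice is nearly minimax, with a quoted minimax--Bayes duality theorem as
motivation. I make no claim about that.

\section{The threshold}

A state has $k=d^2-1$ real coordinates, and by Eq.~\eqref{eq:born} each outcome
probability is a polynomial of degree at most $N$ in them. There are
$\binom{N+k}{k}$ monomials of degree at most $N$.

\begin{theorem}\label{thm:main}
For every measurement on $N$ copies and every true state,
\begin{equation}\label{eq:binom}
F\le\binom{N+k}{k}e^{-\lambda_\alpha/2}.
\end{equation}
If $N\ge2$, then also $F\le N^{d^2-1}e^{-\lambda_\alpha/2}$.
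\end{theorem}

\begin{proof}
Let $B$ be any finite set of datasets whose regions miss $\rho$, and form the
square matrix
\[
T_{DD'}=\Pr(D'|\hat\rho_D),\qquad D,D'\in B .
\]
Then
\[
e^{\lambda_\alpha/2}\Pr(B|\rho)\;\le\;\Tr T\;\le\;\rank T\;\le\;\binom{N+k}{k}.
\]
The first inequality is the definition of the region, summed over $D\in B$.
For the second, $T$ has nonnegative entries and row sums at most $1$, so it
does not increase the maximum norm. Its eigenvalues therefore have modulus at
most $1$, and at most $\rank T$ of them (with multiplicity) are nonzero. For
the third, each column lists the values of a polynomial of degree at most $N$
at the points $\hat\rho_D$, so it is a combination of the lists of values of
the monomials. Taking the supremum over $B$ proves Eq.~\eqref{eq:binom}.

It remains to compare constants. If $N\ge3$, the first three factors of
$\binom{N+k}{k}=\prod_{j=1}^k(1+N/j)$ have product at most
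$\frac43\cdot\frac56\cdot\frac23N^3<N^3$, and each later factor is at most $N$.
If $N=2$, use $\Tr T\le\sum_D\Tr E_D=d^2\le2^{d^2-1}$ instead.
\end{proof}

So $\lambda_\alpha=2\log[\binom{N+k}{k}/(1-\alpha)]$ always gives confidence
$\alpha$.

For $N=1$, Eq.~\eqref{eq:main} cannot hold. Measuring the maximally mixed state
in a basis gives $\lambda(\rho)=2\log d$ with certainty, so $F=1$ at that
threshold. The correct bound is $F\le d\,e^{-\lambda_\alpha/2}$, which follows
from $\Tr T\le\sum_D\Tr E_D=d$ and is attained in this example.

Continuous outcomes need only a change of indices. Let $\cL$ be the density
with respect to the trace of the POVM; it is continuous in the state. Fix
$c<\lambda_\alpha$ and a dense sequence of states $\sigma_j$. Let $A_j$ be the
event that $j$ is the first index with $\cL(\sigma_j)>e^{c/2}\cL(\rho)$. These
events are disjoint, and almost every failure lies in one of them. Apply the
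proof to $T_{ij}=\Pr(A_j|\sigma_i)$ for $i,j\le m$, then let $m\to\infty$ and
$c\to\lambda_\alpha$.

\subsection*{Independent measurements}

The proof of the main result is complete; what follows is a supplement.
Suppose that each copy is measured separately, with POVMs that are fixed in
advance but may differ between copies. Now let $k\ge1$ be the dimension of the
real span of their elements, modulo the identity. For this setting,
Ref.~\cite{BK} announces a bound independent of $N$ and defers its derivation.
For $k=1$, that bound reads
\[
F\le\Pr(\chi_1^2>\lambda_\alpha)+e^{-\lambda_\alpha/2},
\]
and this is false. Measure $\sigma_z$ on $N$ maximally mixed qubits. The two
unanimous datasets have $\lambda(\rho)=2N\log2$, so at this threshold
$F=2e^{-\lambda_\alpha/2}$. But
$\Pr(\chi_1^2>\lambda_\alpha)<\Pr(\chi_2^2>\lambda_\alpha)=e^{-\lambda_\alpha/2}$.
Lowering the threshold slightly shows that the treatment of ties is not the
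cause. The qualitative claim is nevertheless true for every $k$.

\begin{theorem}\label{thm:indep}
For independent measurements, every $N$, every true state, and every
$0<u\le\frac12$,
\begin{equation}\label{eq:u}
F^{1+u}\le\Bigl(\frac{2(1-u)}{u}\Bigr)^{k}e^{-(1-2u)\lambda_\alpha/2}.
\end{equation}
In particular, $\lambda_\alpha=7k+4\log\frac1{1-\alpha}$ gives confidence
$\alpha$. Moreover, whenever $\lambda_\alpha\ge4k/3$,
\begin{equation}\label{eq:poly}
F\le(3e\lambda_\alpha/k)^k\,e^{-\lambda_\alpha/2}.
\end{equation}
\end{theorem}

\begin{proof}
The likelihood depends on a state only through $k$ independent expectation
values $\theta$. These range over a compact convex set $K\subset\mathbb{R}^k$
with nonempty interior. Place the true state at $\theta=0$, and let $\Ex$
denote expectation over its data $x_1,\dots,x_N$. Put
\[
y_i(\theta)=\frac{\Pr(x_i|\theta)}{\Pr(x_i|0)},\qquad
\ell(\theta)=\prod_i y_i(\theta).
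\]
The $y_i$ are independent, nonnegative and affine on $K$, with $y_i(0)=1$ and
$\Ex y_i(\theta)\le1$. The maximum of $\ell$ is
$\ell(\hat\theta)=e^{\lambda(\rho)/2}$. Let $B$ be the failure event.

\emph{Shrinking toward the estimate.} Set $s=u/(1-u)\le1$. Since $\ell$ is
log-concave,
\[
\ell\bigl((1-s)\hat\theta+s\theta\bigr)^{1-u}
\ge\ell(\hat\theta)^{1-2u}\,\ell(\theta)^u .
\]
The map $\theta\mapsto(1-s)\hat\theta+s\theta$ sends $K$ into itself with
Jacobian $s^k$. Integrating, and then taking expectations on $B$, gives
\begin{equation}\label{eq:upper}
\int_K\Ex[1_B\,\ell(\theta)^u]\dd\theta
\le s^{-k}e^{-(1-2u)\lambda_\alpha/2}\,I,
\end{equation}
where $I=\int_K\Ex[\ell(\theta)^{1-u}]\dd\theta$. This is finite by Jensen's
inequality, and positive because $\ell>0$ on $K/2$.

\emph{Shrinking toward the truth.} For $y\ge0$,
\begin{align*}
y^{1-u}&\le(1-2u)y+2u\sqrt y,\\
2\sqrt y+\frac2{1+y}&=\frac{y+5}2-\frac{(\sqrt y-1)^4}{2(1+y)},
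\end{align*}
the first by the weighted AM--GM inequality. Hence
\[
y^{1-u}+\frac{2u}{1+y}\le\Bigl(1-\frac{3u}2\Bigr)y+\frac{5u}2 .
\]
Take $y=y_i(\theta)$, so that $(1+y)/2=y_i(\theta/2)$. Then
$a=\Ex[y_i(\theta)^{1-u}]$ and $b=\Ex[y_i(\theta/2)^{-1}]$ satisfy
$a+ub\le1+u$, and AM--GM gives $ab^u\le1$. By independence,
\[
\Ex[\ell(\theta)^{1-u}]\;\bigl(\Ex[\ell(\theta/2)^{-1}]\bigr)^u\le1 .
\]
H\"older's inequality gives
\[
F^{1+u}\le\Ex[1_B\,\ell(\theta/2)^u]\;\bigl(\Ex[\ell(\theta/2)^{-1}]\bigr)^u .
\]
Together these yield
$F^{1+u}\,\Ex[\ell(\theta)^{1-u}]\le\Ex[1_B\,\ell(\theta/2)^u]$. Integrating
and using $K/2\subset K$,
\begin{equation}\label{eq:lower}
F^{1+u}I\le2^k\int_K\Ex[1_B\,\ell(\theta)^u]\dd\theta .
\end{equation}

Combining Eqs.~\eqref{eq:upper} and~\eqref{eq:lower} and cancelling $I$ proves
Eq.~\eqref{eq:u}. At $u=\frac15$ it becomes $F\le2^{5k/2}e^{-\lambda_\alpha/4}$,
and $10\log2<7$ gives the stated threshold. Finally,
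$(1-2u)/(1+u)\ge1-3u$, so Eq.~\eqref{eq:u} implies
$F\le(2/u)^ke^{-(1-3u)\lambda_\alpha/2}$. Choosing $u=2k/(3\lambda_\alpha)$ gives
Eq.~\eqref{eq:poly}.
\end{proof}

The prefactor in Eq.~\eqref{eq:poly} has degree $k$ in $\lambda_\alpha$, whereas
the announced one has degree $(k-1)/2$. I have neither proved nor refuted the
announced inequality for $k\ge2$.

\section{Discussion}

Equation~\eqref{eq:binom} uses nothing about quantum mechanics beyond the
degree of the outcome probabilities and the number of parameters. It therefore
holds, with the same proof, in two further cases:
\begin{enumerate}
\item When the data depend on only $k<d^2-1$ linear coordinates of the state,
with that smaller $k$.
\item For any experiment that calls an unknown channel $N$ times, with
$k=d^4-d^2$. The calls may be made in sequence, so the experiment need not be a
measurement on copies of the Choi state.
\end{enumerate}

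The quantity being bounded is $\sum_D\Pr(D|\hat\rho_D)$, which is Shtarkov's sum
in universal coding~\cite{Shtarkov}. The reduction of coverage to this sum is
the same as in Ref.~\cite{BK}. The difference lies in how the sum is estimated.
Blume-Kohout decomposes the $N$-copy space by Schur--Weyl duality, transfers the
POVM to the direct sum of the unitary-group factors, and invokes an estimate of
the dimension of that space.

The shortest alternative I know comes from the postselection technique of
Christandl, K\"onig and Renner~\cite{CKR}, which also underlies the confidence
regions of Christandl and Renner~\cite{CR}. There one purifies the state, lifts
the POVM to the doubled system, and bounds the purified copies by the projector
onto the symmetric subspace. Counting the dimension of that subspace gives the
constant in Eq.~\eqref{eq:binom}. Both routes build an auxiliary Hilbert space
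and prove an operator inequality on it. The proof given here keeps only the
counting step, and applies it directly to the table of outcome probabilities.

The linear algebra is not new. That a stochastic matrix has trace at most its
rank is folklore. Riazanov and Vyalyi~\cite{RV} (their Theorem~4.3) proved, by
repeated row elimination, that the sum of the largest probabilities of the
outcomes is at most the rank, and Lavi~\cite{Lavi} has recently refined such
bounds. The same sum appears as information storability in general
probabilistic theories~\cite{MK}. My contribution is the observation that the
matrix $\Pr(D'|\hat\rho_D)$ reduces the tomographic guarantee to this fact. I
have not found that argument in the literature.

Theorem~\ref{thm:indep} also has close relatives. Agrawal~\cite{Agrawal} proved
sharper $N$-independent bounds for the full multinomial model. For $k=1$, the
inequality of Ming \emph{et al.}~\cite{Ming}, applied on each side of the true
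parameter, gives $F\le2e^{-\lambda_\alpha/2}$, which the qubit example above
attains. Shrinking a convex set toward the optimum and comparing volumes is a
device I take from Blum and Kalai~\cite{BlumKalai}. Compton \emph{et
al.}~\cite{Compton} use it to bound the local Hellinger entropy of mixtures.
The bound on $y^{1-u}$ is the refinement of Young's inequality due to Kittaneh
and Manasrah~\cite{KM}. The constants in Theorem~\ref{thm:indep} are not
optimized, and it would be useful to bring them closer to the $\chi^2$ values.

\end{document}
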